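\documentclass[12pt, conference, onecolumn]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\acl}{\mathrm{acl}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Sym}{\mathrm{Sym}}

\begin{document}

\title{Order-optimality of the Kautz--Singleton construction among group testing designs on bounded-degree curves in large characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
To identify up to $d$ defective items among $N=\Theta(d^{k+1})$ items, the Kautz--Singleton construction uses about $k^2d^2$ non-adaptive tests, whereas the known lower bounds have order $kd^2$. We prove that the factor $k^2$ is necessary for a broad class of algebraic designs. Fix $k\geq 7$, and let $\Fq$ have sufficiently large characteristic. Suppose that a $d$-disjunct matrix with $d=\Omega(q)$ has $\Theta(q^{k+1})$ items labeled by points of $\Fq^{k+1}$ and tests labeled by points of $\Fq^2$, each label being used a bounded number of times. Suppose also that one nonzero polynomial of bounded degree vanishes whenever an item belongs to a test. Then the matrix has at least $(\ee/4-o(1))k(k-2)d^2$ rows. No linearity or minimum distance is assumed. The same bound holds, in large characteristic, for matrices described by first-order formulas of bounded length, provided that $d$, $N/d^k$, and $q/\sqrt d$ are large. Within these classes, the Kautz--Singleton construction is optimal up to a factor that tends to $4/\ee<1.48$ as $k$ grows.
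\end{abstract}

\section{Introduction}
\label{sec:intro}

Dorfman~\cite{dorfman} introduced group testing as a way of screening many blood samples with few tests. There are $N$ items, at most $d$ of which are defective, and a test reports whether a chosen set of items contains a defective one. When all $t$ tests are fixed beforehand, they are the rows of a $t\times N$ binary matrix. Exact identification is then equivalent, up to a change of $d$ by one, to the matrix being \textit{$d$-disjunct}: no column is covered by the union of at most $d$ others.

Kautz and Singleton~\cite{ks} obtained such matrices from Reed--Solomon codes in 1964. Bui et al.~\cite{bui} expressed the field size in this construction through the Lambert $W$ function and gave an efficiently decodable matrix with
\begin{equation}
\label{eq:bui}
t=O\left(\frac{d^2\ln^2N}{W(d\ln N)^2}\right).
\end{equation}
They closed with the hypothesis that fewer tests might suffice for an efficient nonrandom scheme. For small $d$, the $O(d^2\log N)$ tests of Porat and Rothschild~\cite{pr} are fewer. For $N=\Theta(d^{k+1})$ with $k$ fixed and $d$ large, however, (\ref{eq:bui}) has order $k^2d^2$, and no construction of smaller order is known, random or not. Decoding is no longer the obstacle, since Cheraghchi and Nakos~\cite{cn} showed that an improved disjunct matrix would also give an improved scheme with fast decoding.

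The lower bound of D'yachkov and Rykov~\cite{dr}, reproved by Ruszink\'o~\cite{rus} and F\"uredi~\cite{fur}, has order $kd^2$ in this range. Huang and Liu~\cite{hl} recently proved that $(1+o(1))d^2$ is the threshold for a matrix to have more columns than rows, which matches the construction at $k=1$. The construction is also order-optimal in a wide range when the defective set is random~\cite{inan}. For exact identification, the gap between $k$ and $k^2$ remains open.

A natural way to try to close it is to use richer algebra: several codes at once, curves of higher genus, nonlinear families, power residues, or tests merged under a symmetry. We show that, for families of curves of bounded degree in large characteristic, these devices cannot save more than a constant factor.

\subsection{Contributions}

\textbf{Overview:} Our only structural assumption is a single polynomial identity.

\begin{definition}
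\label{def:alg}
A $t\times N$ binary matrix $\mathcal{M}=(m_{ij})$ is \textit{$(q,k,c)$-algebraic} if $N\geq q^{k+1}/c$ and there are column labels $x_j\in\Fq^{k+1}$, row labels $p_i\in\Fq^2$, and a nonzero polynomial $P$ over $\Fq$ in $k+3$ variables, of total degree at most $c$, such that no label is used more than $c$ times and
\[
m_{ij}=1\quad\Longrightarrow\quad P(x_j,p_i)=0 .
\]
\end{definition}

Thus the tests containing an item form an \textit{arbitrary} subset of a plane curve, and the curve depends algebraically on the label of the item.

\begin{theorem}
\label{thr:main}
For all integers $k\geq7$ and $c\geq1$ and every $\epsilon>0$, there is a constant $C$ with the following property. If $\Fq$ has characteristic at least $C$, then every $d$-disjunct $(q,k,c)$-algebraic matrix with $t$ rows satisfies
\[
d\leq 2\sqrt{\frac{t}{\ee\,k(k-2)}}+\epsilon q .
\]
In particular, if $d\geq q/c$, then $t\geq(\ee/4-o(1))\,k(k-2)\,d^2$ as the characteristic tends to infinity.
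\end{theorem}

The leading constant does not depend on $c$. The theorem also applies to constructions that are not presented in terms of curves. We say that a matrix has a \textit{description of length $c$} over $\Fq$ if its columns and rows are indexed by sets of tuples over $\Fq$, and these two sets and the set of positions of the ones are defined by first-order formulas of length at most $c$. The formulas may use $+$, $\times$, $=$, logical connectives, quantifiers, and arbitrary constants from $\Fq$.

\begin{cor}
\label{cor:formula}
For all integers $k\geq7$ and $c\geq1$ and every $\epsilon>0$, there is a constant $C$ with the following property. Let $\Fq$ have characteristic at least $C$, and let a $t\times N$ $d$-disjunct matrix have a description of length $c$ over $\Fq$. If $d\geq C$, $N\geq Cd^k$, and $q\geq C\sqrt d$, then $t\geq(\ee/4-\epsilon)\,k(k-2)\,d^2$.
\end{cor}

\textbf{Comparison:} Table~\ref{tbl:cmp} lists the relevant bounds. To our knowledge, no lower bound superlinear in $k$ was known for these classes. We do not prove such a bound for arbitrary matrices, for unbounded degree, or in small characteristic. In particular, the theorem covers the scheme of~\cite{bui} over prime fields, but not over the binary extension fields chosen there.

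\begin{table}[ht]
\centering
\caption{Number of tests for $N=\Theta(d^{k+1})$, with $k\geq7$ fixed and $d\to\infty$.}
\label{tbl:cmp}
\begin{tabular}{|l|l|l|}
\hline
Source & Matrices & Bound\\
\hline
Porat--Rothschild~\cite{pr} & Construction & $t=O(kd^2\log d)$\\
Kautz--Singleton~\cite{ks} & Construction & $t=(1+o(1))k^2d^2$\\
D'yachkov--Rykov~\cite{dr} & All & $t=\Omega(kd^2)$\\
\textbf{Theorem~\ref{thr:main}} & Algebraic, $d=\Omega(q)$, large characteristic & $t\geq(\ee/4-o(1))k(k-2)d^2$\\
\hline
\end{tabular}
\end{table}

\textbf{Method:} One can prove the classical bound by covering most of a column with random columns and then covering its remaining ones $k$ at a time. The second step uses the own subsets of Erd\H{o}s, Frankl, and F\"uredi~\cite{eff}; for arguments of this kind see~\cite{rus,fur,aa}. We gain a second factor of about $k$ in the first step. Given the target column, we construct a distribution on the other columns under which a typical one of the target is covered at least $k-2$ times as often as under the uniform distribution, up to a negligible error.

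The distribution is defined through the Galois group of the intersection points of two curves. The closest earlier computation is that of Entin~\cite{entin}. Extending Harris's uniform position theorem, he showed that hyperplane sections of a reflexive, possibly reducible, curve have a product of symmetric groups as their monodromy group. As in that work, we study loops around the pairs that are tangent. In our setting such a loop need not give a transposition. For example, when two curves are tangent, so are their dual curves, and a design may use both. Moreover, Frobenius elements may be confined to a nontrivial coset, so the intersection points may never be all rational. We overcome these difficulties with contact of order $k$ and a theorem of Liebeck and Saxl~\cite{ls}. The passage to arbitrary subsets of the curves is a spectral argument in the spirit of Tao's algebraic regularity lemma~\cite{tao}. Obstructions to algebraic constructions were studied for Tur\'an problems, by different methods, in~\cite{bbk}.

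\subsection{Outline}
Section~\ref{sec:pre} collects notation and quoted results. Section~\ref{sec:tan} analyzes tangency between the curves of a design, and Section~\ref{sec:weight} builds the distribution on columns. Section~\ref{sec:lower} proves Theorem~\ref{thr:main} and Corollary~\ref{cor:formula}. Section~\ref{sec:eval} compares the constants, and Section~\ref{sec:cls} states open problems.

\section{Preliminaries}
\label{sec:pre}

We use the following notation.
\begin{itemize}
\item $n=k+1$; $X=\bA^n$ is the space of column labels, and $p=(a,b)\in\bA^2$ is a row label.
\item $\acl(z)$: the algebraic closure of $\bC(z)$, for a tuple $z$ in an extension field of $\bC$.
\item $\Sym(\Lambda),\Alt(\Lambda)$: the symmetric and alternating groups on a set $\Lambda$.
\item $(f)_\ell=f(f-1)\cdots(f-\ell+1)$.
\item A set of columns \textit{covers} a one in row $i$ if some member of the set has a one in row $i$.
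\end{itemize}

\subsection{Review of the Kautz--Singleton construction}

Index the columns by $x=(x^{(0)},\ldots,x^{(k)})\in\Fq^{k+1}$ and the rows by $(a,b)\in\Fq^2$, and put a one where $b=\sum_\ell x^{(\ell)}a^\ell$. Each column has $q$ ones, and two columns share at most $k$. If $q$ is the least prime above $kd$, the matrix is therefore $d$-disjunct, with $t=(1+o(1))k^2d^2$. It is $(q,k,k+1)$-algebraic, and it has a description whose length depends only on $k$.

Up to a change of $c$, Definition~\ref{def:alg} is preserved by deleting any rows, changing any ones to zeros, and keeping any constant fraction of the columns. It is also preserved by stacking a bounded number of matrices with the same column labels, since their polynomials can be multiplied.

\subsection{Counting points over finite fields}

A variety or morphism has \textit{bounded complexity} if it is given by a bounded number of polynomials of bounded degree in a bounded number of variables. Such a variety of dimension $m$ has $O(q^m)$ rational points. The next result includes the Lang--Weil estimate.

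\begin{theorem}[Chebotarev; see Theorem 3 of~\cite{entin}]
\label{thr:cheb}
Let $Y\to H$ be a finite \'etale cover of bounded complexity over $\Fq$, where $H$ is smooth and geometrically irreducible of dimension $m$. Let $\Pi$ be its geometric monodromy group, and let $g\Pi$ be the coset of the arithmetic monodromy group that contains the Frobenius elements. For every bounded class function $\chi$ on the arithmetic group,
\[
\sum_{y\in H(\Fq)}\chi(\mathrm{Frob}_y)=\frac{q^m}{|\Pi|}\sum_{h\in g\Pi}\chi(h)+O(q^{m-1/2}).
\]
\end{theorem}

The following theorem is needed only for Corollary~\ref{cor:formula}.

\begin{theorem}[Chatzidakis, van den Dries, and Macintyre~\cite{cdm}]
\label{thr:cdm}
Fix a formula $\varphi(z;u)$ in the language of rings. For large $q$, every nonempty set $\{z:\varphi(z;u)\}$ over $\Fq$ has $\Theta(q^m)$ elements for some integer $m$, with constants depending only on $\varphi$. The parameters $u$ giving a specified $m$ are defined by a formula independent of $q$. Over an infinite ultraproduct of finite fields, $m$ is the dimension of the Zariski closure of the set.
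\end{theorem}

\subsection{Primitive permutation groups}

The last quoted result depends on the classification of finite simple groups.

\begin{theorem}[Liebeck and Saxl~\cite{ls}]
\label{thr:ls}
Suppose that a finite primitive group $L$ has a nonidentity element moving fewer than one third of the points. Then $A_m^r\leq L\leq S_m\wr S_r$ for some $m\geq5$ and $r\geq1$. Here $S_m$ acts on the $j$-subsets of an $m$-set for some $1\leq j\leq m/2$, and the wreath product has its product action of degree $\binom mj^r$.
\end{theorem}

\section{Tangency between the curves of a design}
\label{sec:tan}

\subsection{Passage to characteristic zero}

Suppose that Theorem~\ref{thr:main} fails for some $k,c,\epsilon$. Take a sequence of counterexamples whose characteristics tend to infinity, and let $F$ be a nonprincipal ultraproduct of their fields. Then $F$ has characteristic zero and the cardinality of the continuum, so we may identify its algebraic closure with $\bC$. The polynomials define a nonzero $P\in F[x,a,b]$.

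We will construct finitely many varieties and morphisms over $F$. Each comes from objects of bounded complexity over the fields $\Fq$, with the same geometric properties for almost all members of the sequence; see~\cite[Appendix A]{bgt} for this standard transfer. We use the same names for both. Asymptotic notation refers to the limit along the ultrafilter.

After a linear change of $(a,b)$, every irreducible factor $Q$ of $P$ either involves $b$ or depends only on $x$. Suppose that $Q$ involves $b$ and is geometrically irreducible. The function field of $\{Q=0\}$ is finite over $F(x,a)$, so it has a derivation $\partial$ over $F(x)$ with $\partial a=1$. Put $b_\ell=\partial^\ell b$. We call $Q$ \textit{full} if $a,b_0,\ldots,b_k$ are algebraically independent, and \textit{degenerate} otherwise.

Choose disjoint dense open subsets, defined over $F$, of the hypersurfaces of the full factors. Let $J\subset X\times\bA^2$ be their union. We take them so small that both maps
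\[
(x,a):J\to\bA^{n+1},\qquad (a,b_0,\ldots,b_k):J\to\bA^{n+1}
\]
are \'etale. Everything outside $J$ is treated in Lemma~\ref{lem:easy}, and until then we assume $J\neq\emptyset$. Define
\[
Z_0=\{(x,y,p):(x,p),(y,p)\in J\},\qquad Z_1=\{(x,y,p)\in Z_0:b_1(x,p)=b_1(y,p)\}.
\]
These varieties are smooth, of pure dimensions $2n$ and $2n-1$, and their projections to $J$ are smooth. A point of $Z_0$ has \textit{contact order} $\mu$ if $b_0,\ldots,b_{\mu-1}$ agree at $(x,p)$ and $(y,p)$, while $b_\mu$ does not. The order is $1$ at a general point of $Z_0$ and $2$ at a general point of $Z_1$. We record two elementary facts.

\textit{Local form.} Near a point of order $\mu\leq k$, write the two branches as $b=f_x(a)$ and $b=\tilde f_y(a)$. By Weierstrass preparation, $f_x-\tilde f_y$ is a unit times a monic polynomial of degree $\mu$ in $a$. The first $k+1$ Taylor coefficients of $f_x$ are local coordinates on $X$. Hence the $\mu$ coefficients of this polynomial are part of a local coordinate system on $X\times X$. For $\mu\geq2$, its discriminant is therefore an irreducible hypersurface germ, and meridians of this germ generate the symmetric group on the $\mu$ roots. Here a meridian is a small loop around a general point of a hypersurface, joined to the base point by a path.

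\textit{Raising the order.} Let $\tilde A$ and $\tilde B$ be \'etale over $\tilde E\times\bA^\ell$. Every connected component of $\tilde A\times_{\tilde E}\tilde B$ contains a product of components of two fibers over one point of $\tilde E$. Both have dense open images in $\bA^\ell$. Thus, for each $i<\ell$, the component contains a pair whose first $i$ coordinates in $\bA^\ell$ agree and whose next coordinates differ. In particular, every geometric component of $Z_0$ has a point of order $2$.

Let $U\subset X\times X$ be a dense open set, disjoint from the diagonal, over which $Z_0$ is finite and \'etale. Let $\Omega$ be the geometric fiber over the generic point $(x,y)$. Its elements are intersection points of the two curves. Let $G\leq\Sym(\Omega)$ be the Galois group over $F(x,y)$.

The closure of the image in $X\times X$ of a geometric component of $Z_1$ is a divisor, which we call a \textit{tangency divisor}. It dominates both factors $X$. Let $\bT\subset G$ consist of the permutations given by meridians, or equivalently by inertia generators, of all tangency divisors. The set $\bT$ is invariant under conjugation by $G$. Put
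\[
L=\langle\bT\rangle,\qquad L_\omega=\langle\tau\in\bT:\tau\omega=\omega\rangle\quad(\omega\in\Omega).
\]
Every $\omega$ is moved by some element of $\bT$. Indeed, its component of $Z_0$ has a point of order $2$, and geometric monodromy is transitive on the sheets of that component.

\subsection{Simple tangency}

The first lemma shows that no intersection point leaves $J$ when the curves become tangent in a general way.

\begin{lemma}
\label{lem:simple}
Let $\tau\in\bT$ belong to a tangency divisor $D$.
\begin{enumerate}
\item[(a)] The permutation $\tau$ is a product of disjoint transpositions, one for each point of $Z_1$ above a general point of $D$.
\item[(b)] It is induced by an automorphism of $\acl(x,y)$ that is the identity on $\acl(x)$ and $\acl(y)$, and on $\acl(x,p)$ and $\acl(y,p)$ for every $p\in\Omega$ fixed by $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $(x,p)\in J$, let $\nu(x,p)\in\mathbb{P}^{n-1}$ be the direction of the covector $\mathrm{d}_xf_x(a)$. It is nonconstant along the curve of $x$, since $\mathrm{d}_xf_x(a)$ and $\mathrm{d}_xf'_x(a)$ are linearly independent. Consequently, at a generic point of $J$,
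\begin{equation}
\label{eq:nu}
\acl(x,p)=\acl(x,\nu(x,p)).
\end{equation}

Let $(\bar x,\bar y,p_0)\in Z_1$ lie above the generic point of $D$, and let $\theta_0=(a,b_0,b_1)$ be the common first-order data of the two branches. By the local form, $D$ is defined by the vanishing of the critical value of $f_x-\tilde f_y$. The $x$-part of its conormal direction is therefore $\alpha=\nu(\bar x,p_0)$.

The tuples $(\bar x,p_0)$ and $(\bar y,p_0)$ each have transcendence degree $n+1$. Together they have degree $2n-1$, and $\theta_0$ has degree $3$. Hence they are independent over $\theta_0$, and
\begin{equation}
\label{eq:meet}
\acl(\bar x,p_0)\cap\acl(\bar y,p_0)=\acl(\theta_0).
\end{equation}
Suppose that $h\in\acl(\theta_0)\cap\acl(\bar y)$. Differentiation along the curve of $\bar y$ gives $h_a+b_1h_{b_0}+b_2h_{b_1}=0$. Since $a,b_0,b_1,b_2$ are independent, we get first $h_{b_1}=0$ and then $h_{b_0}=h_a=0$. Together with (\ref{eq:meet}), this shows that
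\begin{equation}
\label{eq:const}
\acl(\bar x,p_0)\cap\acl(\bar y)=\bC .
\end{equation}

Let $v$ be a valuation of $\acl(x,y)$ extending the order of vanishing along $D$. It is trivial on $\bC(x)$ and on $\bC(y)$. We claim that it is trivial on $\bC(y,p)$ for every $p\in\Omega$.

Otherwise, choose $0\neq h\in\bC(y,p)$ with $v(h)>0$. For fixed $y$, the function $h$ depends only on the first coordinate $a$ of $p$. Differentiating $f_x(a)=\tilde f_y(a)$ shows that $\mathrm{d}_xa$, and hence $\mathrm{d}_xh$, has direction $\nu(x,p)$. On the other hand, let $\delta$ be a local equation of $D$. The Puiseux expansion of $h$ begins with a multiple of $\delta^\lambda$, where $\lambda>0$. Thus $\delta\,\mathrm{d}_xh/h$ reduces to $\lambda\,\mathrm{d}_x\delta\neq0$, and so $\nu(x,p)$ reduces to $\alpha$.

By (\ref{eq:nu}), the residue field of $\bC(x,p)$ now has transcendence degree $n+1$ and lies in $\acl(\bar x,p_0)$. In particular, $v$ is trivial on $\bC(x,p)$, so the reduction of $a$ is a nonconstant element of $\acl(\bar x,p_0)$. But $a$ also lies in $\bC(y,p)$. The residue field of $\bC(y,p)$ is algebraic over $\bC(\bar y)$, because $v$ is nontrivial there. This contradicts (\ref{eq:const}) and proves the claim. By symmetry, $v$ is trivial on every $\bC(x,p)$ as well.

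It follows that $(x,p)$ and $(y,p)$ specialize to generic points of $J$. Hence every $p\in\Omega$ specializes to a point of $Z_0$ above $(\bar x,\bar y)$. If this point is not in $Z_1$, the projection to $X\times X$ is \'etale there, and inertia fixes $p$. If it is in $Z_1$, it is generic in $Z_1$ by dimension, so it has order $2$. Exactly two sheets then meet there, and they are exchanged. This proves (a).

For (b), take an inertia element $\iota$ of $v$ that induces $\tau$. It preserves each of the listed fields, and $v$ is trivial on each of them. For $h$ in such a field, $v(\iota h-h)>0$ forces $\iota h=h$.
\end{proof}

\subsection{Contact of order $k$}

One tangency may force several others. The next lemma shows that all of them can be deepened simultaneously.

\begin{lemma}
\label{lem:cluster}
For each $\tau\in\bT$, there are $\tau'\in\bT$ and disjoint $k$-subsets of $\Omega$, called clusters, with the following properties. On each cluster, $\tau$ and $\tau'$ act as two disjoint transpositions. Both fix every point outside the clusters. The stabilizer in $L$ of each cluster induces the full symmetric group on it.
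\end{lemma}

\begin{proof}
Let $\tau$ belong to $D$. Let $p_0,\ldots,p_m$ be all the tangency points above the generic point $(\bar x,\bar y)$ of $D$, with first-order data $\theta_0,\ldots,\theta_m$. Each $\nu(\bar x,p_i)$ equals the conormal direction $\alpha$. By (\ref{eq:nu}), the field $A=\acl(\bar x,p_i)$ does not depend on $i$. Neither does $B=\acl(\bar y,p_i)$, and by (\ref{eq:meet}), $\acl(\theta_i)=A\cap B$ for every $i$.

Take smooth models $\tilde E,\tilde A,\tilde B$ of the fields generated by all the $\theta_i$, all the $(\bar x,p_i)$, and all the $(\bar y,p_i)$, respectively. After shrinking them, we have morphisms $\tilde A\to\tilde E$ and $\tilde B\to\tilde E$, the points $p_i$ are distinct everywhere, and for each $i$ the maps
\[
\theta_i:\tilde E\to\bA^3,\qquad(\bar x,p_i):\tilde A\to J,\qquad(\bar y,p_i):\tilde B\to J
\]
are \'etale. Let $R$ be the component of $\tilde A\times_{\tilde E}\tilde B$ containing the given point. We obtain $m+1$ \'etale maps $\pi_i:R\to Z_1$, all inducing the same map to $X\times X$.

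At any point of $R$, the images under the $\pi_i$ have the same contact order. To see this, use $\theta_0=(a,b_0,b_1)$ as coordinates on $\tilde E$, and let $a_i$ be the first coordinate of $p_i$. Differentiation along branch $0$ is
\[
\partial=\frac{\partial}{\partial a}+\sum_{\ell\geq0}b_{\ell+1}\frac{\partial}{\partial b_\ell},
\]
and differentiation along branch $i$ is $(\partial a_i)^{-1}\partial$. The slope of branch $i$ is a function on $\tilde E$. Its derivatives up to order $\ell$ are therefore determined by the point of $\tilde E$ and by $b_2,\ldots,b_\ell$, through the same formulas on $\tilde A$ and on $\tilde B$. The roles of $0$ and $i$ can be exchanged, which proves the assertion.

Now raise the order, using the coordinates $b_2,\ldots,b_k$. We find a point $r\in R$ at which all $m+1$ contact orders equal $k$. Near its image in $X\times X$, the local form gives $m+1$ polynomials of degree $k$. Their sets of roots are the clusters. Their discriminants coincide as germs, because each is the image of the germ of $R$ at $r$. This germ is a branch of $D$. Its meridians lie in $\bT$ and generate the symmetric group on each cluster.

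Choose a nearby point at which polynomial $0$ has exactly two double roots and all its other roots are simple. This point has two preimages in $R$ near $r$. Since each $\pi_i$ is locally bijective, polynomial $i$ also has exactly two double roots there. The meridians of the two crossing branches thus act as disjoint transpositions on every cluster. By Lemma~\ref{lem:simple}(a), each of them has exactly $m+1$ transpositions, so it moves nothing else. Finally, all meridians of $D$ are conjugate in $G$, and conjugation transfers the conclusion to the given $\tau$.
\end{proof}

\section{A weight on pairs of columns}
\label{sec:weight}

\subsection{The weight on the Galois group}

We construct a function that has mean $1$, but has mean at least $k-2$ given that any specified intersection point is rational. Both properties hold coset by coset.

\begin{lemma}
\label{lem:weight}
There is a class function $\Phi:G\to[0,\infty)$ such that
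\begin{enumerate}
\item[(a)] $\Phi$ has mean $1$ on every coset of $L$;
\item[(b)] $\Phi$ has mean at least $k-2$ on $gL_\omega$ whenever $g\omega=\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Primitive quotients.} Let $O$ be an orbit of $L$. It has more than one point. Each cluster lies inside one orbit, so by Lemma~\ref{lem:cluster},
\begin{equation}
\label{eq:support}
\text{every }\tau\in\bT\text{ moves at most a fraction }2/k\text{ of }O.
\end{equation}
Let $\Lambda$ be a system of maximal proper blocks of $O$, possibly singletons. Then $L$ is primitive on $\Lambda$, and (\ref{eq:support}) also holds on $\Lambda$. Some $\tau\in\bT$ moves a block, so one of its clusters meets two blocks. The stabilizer of this cluster is doubly transitive on it, so its $k$ points lie in distinct blocks. Hence $|\Lambda|\geq k$, and the element $\tau'$ of Lemma~\ref{lem:cluster} also moves a block. Note that $\tau$ and $\tau'$ have no common moved point in any quotient of the $L$-set $O$, since they have none in $O$.

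As $2/k<1/3$, Theorem~\ref{thr:ls} applies to the action on $\Lambda$. An element that permutes the $r$ coordinates nontrivially fixes at most one fifth of the points. No generator of $L$ does this, so primitivity gives $r=1$. If $2\leq j\leq m/2$, any two nonidentity permutations of an $m$-set move a common $j$-subset. Indeed, for each of them take a moved point and its image, and choose a $j$-subset containing exactly one member of each of these two pairs. This is impossible for $\tau$ and $\tau'$, so $j=1$. Thus $L$ induces $\Alt(\Lambda)$ or $\Sym(\Lambda)$.

There is only one $L$-equivariant map $O\to\Lambda$. Two different maps would together send $O$ onto the ordered pairs of distinct points of $\Lambda$, and some such pair is moved by both $\tau$ and $\tau'$.

Collect the systems $\Lambda$ from all orbits, and identify those that are isomorphic as $L$-sets. The isomorphisms are unique, so $G$ acts on the disjoint union $\Sigma$ of the resulting sets and permutes these sets. A bar will denote the image in $\Sym(\Sigma)$. We have
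\begin{equation}
\label{eq:product}
\bar L\supseteq\prod_\Lambda\Alt(\Lambda).
\end{equation}
Indeed, the commutator subgroup of $\bar L$ is a subdirect product of these nonabelian simple groups. It is the full product unless two projections have the same kernel. In that case, since $|\Lambda|\geq7$, the resulting isomorphism of alternating groups comes from a bijection of the two sets. The isomorphism respects conjugation by $L$, so the bijection is $L$-equivariant, and the two sets were identified.

\textbf{Definition of $\Phi$.} Put $\kappa=k-3$. Consider a cycle $\gamma$, of length $\ell$, of the permutation that $g\in G$ induces on the collection of sets $\Lambda$. Let $f_\gamma(g)$ be the number of fixed points of the return map $g^\ell$ on any one set of this cycle. Define the class function
\[
\Phi(g)=\prod_\gamma\,(f_\gamma(g))_\kappa .
\]

Suppose that $g$ permutes a family of subsets $\Delta_\Lambda\subseteq\Lambda$, each of size at least $\kappa+2$, and let $h$ be uniform in $\prod_\Lambda\Alt(\Delta_\Lambda)$. Choose one subset in each cycle. The return maps of $\bar gh$ on these subsets are independent, and each is uniform in a coset of the alternating group. That group is $\kappa$-transitive. The numbers $f^0_\gamma$ of fixed points in these subsets are therefore independent and satisfy
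\begin{equation}
\label{eq:moments}
\mathbb{E}\,(f^0_\gamma)_i=1\qquad(0\leq i\leq\kappa).
\end{equation}
Taking $\Delta_\Lambda=\Lambda$ and using (\ref{eq:product}) proves (a).

\textbf{The group $\bar L_\omega$.} If $\tau\in\bT$ fixes $u\omega$, where $u\in L$, then $u^{-1}\tau u\in L_\omega$. By (\ref{eq:support}), $\tau$ therefore moves at most a fraction $2/k$ of the cosets $\bar L/\bar L_\omega$.

Fix any $\Lambda$, and take $\tau\in\bT$ acting nontrivially on it. Choose a $3$-cycle $h\in\Alt(\Lambda)\subseteq\bar L$ that involves exactly one point moved by $\tau$. As in Bochert's classical argument, $\bar\tau\cdot h\bar\tau h^{-1}$ is a $3$-cycle on $\Lambda$ and is trivial elsewhere. It moves at most a fraction $4/k$ of the cosets. Hence $\bar L_\omega$ contains at least a fraction $1-4/k$ of its conjugates, which are all the $3$-cycles on $\Lambda$.

The supports of the $3$-cycles on $\Lambda$ that lie in $\bar L_\omega$ form a hypergraph. These $3$-cycles generate the alternating group on each of its connected components. Let $\Delta_\Lambda$ be a largest component, of size $\delta$. Counting triples gives
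\[
(\delta-1)(\delta-2)\geq\left(1-\frac4k\right)(|\Lambda|-1)(|\Lambda|-2).
\]
Since $1-4/k>1/4$, we have $\delta>|\Lambda|/2$, so $\Delta_\Lambda$ is unique. Since $|\Lambda|\geq k$, the right side exceeds $(k-3)(k-4)$, so $\delta\geq k-1=\kappa+2$. Thus $\bar L_\omega\supseteq\prod_\Lambda\Alt(\Delta_\Lambda)$. Every element fixing $\omega$ normalizes $L_\omega$ and so permutes the subsets $\Delta_\Lambda$.

\textbf{Proof of (b).} Split $\bar g\bar L_\omega$ into cosets of $\prod_\Lambda\Alt(\Delta_\Lambda)$, and consider one of them. On it, (\ref{eq:moments}) holds and $f_\gamma\geq f^0_\gamma$ for every $\gamma$.

The blocks containing $\omega$ give a nonempty subset of $\Sigma$ that is invariant under the stabilizer of $\omega$. By the uniqueness of equivariant maps, it has at most one point in each $\Lambda$. Such a point is therefore fixed by the return map. It is also fixed by $L_\omega$, so it lies outside $\Delta_\Lambda$. Hence $f_\gamma\geq f^0_\gamma+1$ throughout the coset for at least one cycle $\gamma$. For this cycle,
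\[
\mathbb{E}\,(f^0_\gamma+1)_\kappa=\mathbb{E}\,(f^0_\gamma)_\kappa+\kappa\,\mathbb{E}\,(f^0_\gamma)_{\kappa-1}=k-2 .
\]
The independence of the $f^0_\gamma$ completes the proof.
\end{proof}

\subsection{The weight on labels}

We return to the finite fields. Put $\Phi(x,y)=\Phi(\mathrm{Frob}_{(x,y)})$ for $(x,y)\in U(\Fq)$, and $\Phi(x,y)=0$ for all other pairs. This function is bounded, and $\Phi(x,x)=0$. Let $H_p=\{x:(x,p)\in J\}$. It is either empty or smooth of pure dimension $n-1$.

\begin{lemma}
\label{lem:spectral}
\begin{enumerate}
\item[(a)] The matrix $(\Phi(x,y)-1)_{x,y\in\Fq^n}$ has spectral norm $O(q^{n-1/4})$.
\item[(b)] For all but $O(q)$ points $p\in\Fq^2$, there is a real matrix $\Psi_p$ of spectral norm $O(q^{n-5/4})$, uniformly in $p$, such that
\[
\Phi(x,y)\geq k-2+\Psi_p(x,y)\qquad\text{for all }x,y\in H_p(\Fq).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with (b). For $g$ in the stabilizer $G_\omega$, let $\Psi_\omega(g)$ be $\Phi(g)$ minus the mean of $\Phi$ on $gL_\omega$. This value is unchanged when $g$ and $\omega$ are conjugated together. If $x,y\in H_p(\Fq)$ and $(x,y)\in U$, Frobenius fixes the intersection point $\omega=p$, and we put $\Psi_p(x,y)=\Psi_\omega(\mathrm{Frob}_{(x,y)})$. Outside $U$, put $\Psi_p(x,y)=-(k-2)$. The inequality follows from Lemma~\ref{lem:weight}(b).

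To bound the norm, let $(x,x',p)$ be a generic point of a component of $Z_0$. Let $y$ be generic in a component of $H_p$ over $\acl(x,x',p)$. Then $(x,y)$ and $(x',y)$ are both generic in $X\times X$. As $y$ varies, the geometric monodromy of the two sets of intersection points is a subgroup $\Pi\leq G_\omega\times G_{\omega'}$, where $\omega$ and $\omega'$ stand for $p$. We claim that
\begin{equation}
\label{eq:indep}
\Pi\supseteq L_\omega\times\{1\}.
\end{equation}

The fields $A=\acl(x,p)$, $A'=\acl(x',p)$, and $B=\acl(y,p)$ are independent over $E=\acl(p)$. Consequently,
\[
\acl(AB)\cap\big(\acl(AA')\,\acl(BA')\big)=AB .
\]
To check this standard identity, write an element of the left side as a quotient of sums of products of elements of $\acl(AA')$ and $\acl(BA')$. Specialize a transcendence basis of $A'/E$ to a general point over $E$, keeping $\acl(AB)$ fixed. The factors specialize into $A$ and $B$, respectively.

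By Lemma~\ref{lem:simple}(b), each generator of $L_\omega$ is induced by an element of $\mathrm{Gal}(\acl(AB)/AB)$. By the identity, this element extends to an automorphism that is trivial on $\acl(AA')\,\acl(BA')$. The extension fixes $\acl(x,x',p)$, $y$, and all intersection points of $x'$ and $y$. This proves (\ref{eq:indep}).

The geometric monodromy of the fibers of a family is constant over a dense open subset of the base. Thus (\ref{eq:indep}) holds for every component of $H_p$ whenever $(x,x',p)$ avoids a closed subset of $Z_0$ of dimension at most $2n-1$. Enlarging this subset, we may also assume that $(x,y),(x',y)\in U$ for general $y$ in each component. The function $\Psi_\omega(g)\Psi_{\omega'}(g')$ has mean zero on every coset of $L_\omega\times\{1\}$. Since $H_p$ is smooth, its rational points lie on geometrically irreducible components. Theorem~\ref{thr:cheb} therefore gives
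\[
\sum_{y\in H_p(\Fq)}\Psi_p(x,y)\Psi_p(x',y)=O(q^{n-3/2})
\]
outside the closed subset. For all but $O(q)$ points $p$, only $O(q^{2n-3})$ pairs $(x,x')$ are excluded, and for them the sum is $O(q^{n-1})$. Hence
\[
\|\Psi_p\|^4\leq\sum_{x,x'}\Big(\sum_y\Psi_p(x,y)\Psi_p(x',y)\Big)^2=O(q^{4n-5}).
\]

For (a), take $x,x',y$ independent and generic in $X$, and put $E=\bC$, $A=\acl(x)$, $A'=\acl(x')$, and $B=\acl(y)$. The same argument gives $\Pi\supseteq L\times\{1\}$. By Lemma~\ref{lem:weight}(a), $\Phi-1$ has mean zero on every coset of $L$. The corresponding sum of squares is thus $O(q^{4n-1})$.
\end{proof}

\section{Lower bounds on the number of tests}
\label{sec:lower}

\subsection{Matrices satisfying a polynomial identity}

The \textit{label} of a one in position $(i,j)$ is $(x_j,p_i)$. Recall that $t=O(q^2)$ and $N=\Theta(q^n)$.

\begin{lemma}
\label{lem:easy}
All but $o(N)$ columns have the following properties.
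\begin{enumerate}
\item[(a)] Any $m$ ones of the column can be covered by $m/k+o(q)$ other columns.
\item[(b)] Its ones with labels outside $J$ can be covered by $o(q)$ other columns.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a set of rows an \textit{own set} of a column if that column, and no other, has ones in all these rows. At most $t=o(N)$ columns have an own row. There are at most $t^k=O(q^{2k})$ own $k$-sets in total, so all but $o(N)$ columns have at most $q^{k-1/2}$ of them. In such a column, any set of more than $kq^{1-1/(2k)}$ ones contains $k$ ones that are covered by a single other column. We cover $k$ at a time while this is possible, and cover the rest individually. This proves (a).

For (b), the factors of $P$ depending only on $x$ vanish at the labels of $O(q^{n-1})$ columns, which we disregard. The following sets contain $O(q^n)$ rational points: the zero sets of irreducible factors that are not geometrically irreducible, the parts of the full hypersurfaces outside $J$, and the sets $\{Q=\partial Q/\partial b=0\}$ for degenerate $Q$. They account for $O(1)$ ones per column on average.

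Now let $Q$ be degenerate. For some $\ell\leq k$, the function $b_\ell$ is algebraic over $F(a,b_0,\ldots,b_{\ell-1})$. By differentiation, so are all later derivatives. Thus the map $(a,b_0,\ldots,b_{c^2})$ takes $O(q^n)$ values on the rational points of $\{Q=0,\ \partial Q/\partial b\neq0\}$.

Each such point $(x,p)$ lies on a unique geometric component $\Gamma$ of the curve $Q(x,\cdot)=0$, and $\Gamma$ is defined over $\Fq$. We say that the columns labeled $x$ \textit{use} $\Gamma$. Each $\Gamma$ contributes $(1+o(1))q$ values of the map. By B\'ezout's theorem, different curves contribute disjoint sets of values. Hence only $O(q^{n-1})$ curves are used.

For each used curve $\Gamma$, sample $\lceil\sqrt q\,\rceil$ columns independently and uniformly from the $N_\Gamma$ columns using it. If a row has $w$ ones in these $N_\Gamma$ columns, the expected number of them left uncovered is at most
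\[
w(1-w/N_\Gamma)^{\sqrt q}\leq N_\Gamma/\sqrt q .
\]
There are $O(q)$ rows labeled on $\Gamma$, and each column uses $O(1)$ curves. Some choice of samples therefore leaves only $O(N\sqrt q)$ of these ones uncovered. The samples contain $O(q^{n-1/2})=o(N)$ columns in total. Every other column is covered by the $O(\sqrt q)$ columns sampled for its curves, apart from its ones labeled in $J$ and $O(\sqrt q)$ further ones on average. Markov's inequality and (a) complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:main}]
If $J$ is empty, Lemma~\ref{lem:easy}(b) gives $d=o(q)$, contrary to the choice of the counterexamples. Assume that $J$ is nonempty.

Put $S_j=\sum_{j'}\Phi(x_j,x_{j'})$. Apply Lemma~\ref{lem:spectral}(a) to the vector of multiplicities of the column labels, whose entries are at most $c$. It shows that $S_j=(1+o(1))N$ for all but $o(N)$ columns $j$.

For a row $i$, let $I_i=\{j:m_{ij}=1,\ x_j\in H_{p_i}\}$ and $\rho_i=|I_i|/N=O(1/q)$. Suppose that $p_i$ is not one of the $O(q)$ exceptions in Lemma~\ref{lem:spectral}(b). Applying that lemma to the multiplicities of the labels in $I_i$ gives
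\begin{equation}
\label{eq:regular}
\sum_{j'\in I_i}\Phi(x_j,x_{j'})\geq(k-2)|I_i|-q^{n-9/8}
\end{equation}
for all but $O(q^{n-5/4})$ columns $j\in I_i$. Call a one in position $(i,j)$ \textit{regular} if $j\in I_i$ and (\ref{eq:regular}) holds. The exceptional rows contain $O(q^n)$ ones labeled in $J$. In total, only $o(qN)$ ones labeled in $J$ fail to be regular.

It follows that all but $o(N)$ columns $j$ are \textit{good}, in the following sense: $S_j=(1+o(1))N$, Lemma~\ref{lem:easy}(a) holds, and the ones of $j$ that are not regular can be covered by $o(q)$ other columns.

Set
\[
s=\left\lceil\sqrt{\frac{t}{\ee\,k(k-2)}}\,\right\rceil=O(q).
\]
For a good column $j$, draw $s$ columns independently, choosing $j'$ with probability $\Phi(x_j,x_{j'})/S_j$. The column $j$ itself is never drawn. By (\ref{eq:regular}), one draw covers a regular one in position $(i,j)$ with probability at least $(k-2)\rho_i-o(1/q)$. All $s$ draws miss it with probability at most $(1+o(1))\exp(-s(k-2)\rho_i)$. Averaged over the good columns, the expected number of missed regular ones is therefore at most
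\[
(1+o(1))\sum_{i=1}^t\rho_i\,\ee^{-s(k-2)\rho_i}\leq(1+o(1))\frac{t}{\ee\,s(k-2)}\leq(1+o(1))ks .
\]
The first inequality holds because $u\ee^{-\lambda u}\leq1/(\ee\lambda)$ for $u\geq0$ and $\lambda>0$.

Fix a good column and an outcome of the draws that meet this bound. By Lemma~\ref{lem:easy}(a), the missed regular ones are covered by $s+o(q)$ further columns. The ones that are not regular need $o(q)$ more. The whole column is thus covered by $2s+o(q)$ others, so $d\leq2s+o(q)$. This contradicts the choice of the counterexamples.
\end{proof}

\subsection{Matrices described by formulas}

\begin{proof}[Proof of Corollary~\ref{cor:formula}]
Take a sequence of counterexamples with $C\to\infty$, and pass to an ultraproduct in which the formulas are fixed. Then $t=O(d^2)=o(q^4)$ and $t=o(N)$. By Theorem~\ref{thr:cdm}, $N=\Theta(q^{n'})$ and $t=\Theta(q^m)$ for integers $n'$ and $m\leq3$. The columns are distinct and $N\to\infty$, so $m\neq0$.

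Suppose that $m=2j+1$. By Theorem~\ref{thr:cdm}, each row has weight either $\Omega(N/q^j)$ or $O(N/q^{j+1})$. A random set of $O(q^j\log q)=o(N)$ columns has, with positive probability, a one in every row of the first kind. Some column outside this set has no own row and has only $O(q^j)$ ones in rows of the second kind. Covering these individually gives $d=O(q^j\log q)$, which contradicts $t=O(d^2)$. Hence $m=2$ and $d=\Omega(q)$. Since $N/d^k\to\infty$, we get $n'\geq k+1$.

Choose $O(\log q)$ columns that together have a one in every row of weight $\Omega(N)$. Deleting these columns and these rows leaves a $(d-O(\log q))$-disjunct matrix. By Theorem~\ref{thr:cdm}, its ones lie in a definable set of size $O(q^{n'+1})$. Over the ultraproduct, the column set, the row set, and this set of ones have Zariski closures of dimensions $n'$, at most $2$, and at most $n'+1$.

By Noether normalization, there are linear maps to $\bA^{n'}$ and $\bA^2$ that are finite on the first two closures. Use them as labels. Their fibers have bounded size, and the labels of the ones lie in a hypersurface of $\bA^{n'+2}$. The remaining matrices are thus $(q,n'-1,c')$-algebraic for a fixed $c'$. Since $n'-1\geq k$ and $q=O(d)$, Theorem~\ref{thr:main} gives $t\geq(\ee/4-o(1))k(k-2)d^2$, a contradiction.
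\end{proof}

\section{Evaluation}
\label{sec:eval}

Table~\ref{tbl:num} compares the limiting values of $t/d^2$ for the Reed--Solomon dimensions $k+1=8,16,32$, which occur in the numerical settings of~\cite{bui}. The entries are limits as $d$ and the characteristic grow. Our compactness argument gives no value for $C$, so the table makes no claim about a particular field.

\begin{table}[ht]
\centering
\caption{Limiting values of $t/d^2$ for algebraic matrices with $d=\Omega(q)$.}
\label{tbl:num}
\begin{tabular}{|c|c|c|c|}
\hline
$k$ & Lower bound (Theorem~\ref{thr:main}) & Kautz--Singleton & Ratio at most\\
\hline
$7$ & $23.7$ & $49$ & $2.07$\\
$15$ & $132.5$ & $225$ & $1.70$\\
$31$ & $610.9$ & $961$ & $1.58$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:cls}

For fixed $k\geq7$, designs on bounded-degree curves with $\Theta(q^{k+1})$ items and $d=\Omega(q)$ need $\Omega(k^2d^2)$ tests in large characteristic. The implied constant is absolute. In this class, the square in (\ref{eq:bui}) is necessary, and the saving hoped for in~\cite{bui} is limited to a small constant factor.

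\textit{Open problems:} We do not know whether $(\ee/4)k(k-2)$ can be replaced by $k^2$. The differential arguments of Section~\ref{sec:tan} need large characteristic, and they do not cover columns supported on varieties of dimension greater than one. Subfamilies of curves of vanishing density are also outside the theorem. The main question is whether every $d$-disjunct matrix with $d^{k+1}$ columns has $\Omega(k^2d^2)$ rows when $d$ is large in terms of $k$.

\end{document}
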